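# CONVERGENCE OF THE MATRIX ESTIMATE IN THE ALTERNATING SEMIPROXIMAL METHOD FOR SEMIALGEBRAIC PROBLEMS WITHOUT BOUNDED ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating semiproximal method for regularized structured total least squares estimates a signal together with a structured correction of the model matrix. Its convergence theorem assumes bounded iterates. We show that this assumption can fail in total variation deblurring, even when a minimizer exists. We then prove that the matrix estimates and the residuals have finite length, and hence converge, whether or not the signal estimates are bounded. The regularizer must be closed, convex, semialgebraic, and bounded below, and the step sizes must stay in a compact subset of $(0,\infty)$. The proof applies more generally to the proximal gradient method for a sum of two semialgebraic functions bounded below, one closed convex and one with an $L$-Lipschitz gradient. For arbitrary step sizes in a compact subset of $(0,2/L)$, its iterates differ from a Hardy field curve by a sequence of finite length. In particular, every coordinate has a limit in $[-\infty,+\infty]$.

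**Key words.** regularized structured total least squares, alternating minimization, proximal gradient method, unbounded iterates, finite length, semialgebraic functions, Hardy fields

**AMS subject classifications.** 90C26, 65K05, 14P10, 26A12

## 1. Introduction

Given $A,A_1,\dots,A_p\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and a convex regularizer $F$, the regularized structured total least squares (RSTLS) problem is to minimize

$$\Psi(x,y):=F(x)+\frac1{\sigma_w^2}\|A(y)x-b\|^2+\frac1{\sigma_e^2}\|y\|^2,\qquad A(y):=A+\sum_{i=1}^p y_iA_i. \tag{1}$$

In deblurring, $x$ is the image and $A(y)$ is the corrected blur. Beck, Sabach, and Teboulle [5] introduced the semiproximal alternating method (SPA)

$$x^{k+1}=\operatorname{prox}_{F/L_k}\Big(x^k-\frac{2}{\sigma_w^2L_k}A(y^k)^Tr^k\Big),\qquad y^{k+1}=\operatorname*{argmin}_y\Psi(x^{k+1},y), \tag{2}$$

where $r^k:=A(y^k)x^k-b$ and $L_k=2\|A(y^k)\|^2/\sigma_w^2$. For semialgebraic $F$ they proved convergence to a critical point, provided that the iterates are bounded. Coercivity of $F$ guarantees boundedness. However, neither the total variation (TV) regularizer of their main experiment nor the classical choice $F=0$ is coercive.

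The two blocks behave differently in this respect. If $F$ is bounded below, descent keeps $y^k$ and $r^k$ bounded, whatever happens to $x^k$. This raises the question studied here: *does the matrix estimate converge even when the signal estimate escapes to infinity?*

We prove that it does, for every closed convex semialgebraic $F$ bounded below, as long as $\inf_kL_k>0$, which is also assumed in [5]. In fact, $\{y^k\}$ has *finite length*, meaning $\sum_k\|y^{k+1}-y^k\|<\infty$, and so does $\{r^k\}$ (Theorem 12). For TV, only the mean gray level can diverge, and we identify the problem for which the limit is then critical (Corollary 13). Both results come from a general description of possibly unbounded proximal gradient sequences with variable steps (Theorem 11).

**Outline of the paper.** Section 2 reviews earlier work and gives three examples. Section 3 places SPA in a broader model. Section 4 develops the analysis and proves the convergence results. The appendix proves the theorem on Hardy fields used in section 4.

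## 2. Unbounded iterates: Approaches and examples

**2.1. Motivation.** The Kurdyka–Łojasiewicz analysis of descent methods [4, 6], on which [5] rests, needs a finite cluster point. Josz [15] relates the boundedness of gradient iterates with small steps to that of the gradient flow. Neither approach describes a sequence that actually diverges.

More is known in continuous time. Following the proof of Thom's gradient conjecture [16], Grandjean [14] showed that unbounded semialgebraic gradient trajectories have a limiting direction. Do, Jentzen, and Kuckuck [11] extended this to definable potentials. Recently, Ding [10] proved that convergent analytic gradient trajectories do not oscillate. In [12] it is shown that any gradient trajectory of a definable $C^1$ function, bounded or not, enters and leaves a definable set only finitely often.

This last statement is false for iterations with variable steps. For gradient descent on $(x_1^2+2x_2^2)/2$, the steps $1/4$ and $2/5$ multiply $x_2/x_1^3$ by $32/27$ and $25/27$, respectively. Mixing them makes the iterates cross the curve $x_2=x_1^3$ infinitely often. Theorem 11 shows that oscillations caused by variable steps, by a proximal term, or by errors of order $k^{-1-\eta}$ have finite total length, even along a divergent sequence.

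Like [10], we measure the displacement from a moving center in units of a comparison radius, and we use levels that can be crossed in only one direction. Our centers and radii are functions of time in a Hardy field. Their construction uses the theory of maximal Hardy fields [1, 3] and adapts gluing ideas from [2, 17]. We also borrow the talweg bound of [7], the finite-length principle for tame moving sets from [8], and the Moreau envelope as a merit function from [9].

**2.2. Some model examples.** In all three examples $\sigma_w=\sigma_e=1$.

*Example 1* (TV deblurring can diverge). Take

$$F(x)=|x_1-x_2|,\quad A=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\quad A_1=-\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad b=\begin{pmatrix}10\\0\end{pmatrix},$$

and start as in [5], from $x^0=b$, $y^0=0$. With $\mu=x_1+x_2$, $v=x_1-x_2$, and $c=\frac12+y$,

$$\Psi=|v|+\tfrac12\big((1-y)\mu-10\big)^2+\tfrac12(cv-10)^2+y^2 .$$

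The region $\mu\ge10$, $0\le v\le20$, $0\le y<1$ is invariant. Indeed, the $x$-step replaces $\mu$ by a convex combination of $\mu$ and $10/(1-y)$, and it soft-thresholds a convex combination of $v$ and $10/c$. Moreover, for such $\mu,v$ we have $\partial_y\Psi\le0$ at $y=0$ and $\partial_y\Psi>0$ at $y=1$.

A critical point in the closure of this region would satisfy $(1-y)\mu=10$, $cv=10-1/c\ge8$, and $v=2cy\le3$. This is impossible since $c\le3/2$. By [5, Theorem 13], the iterates are unbounded.

Yet $\Psi$ has a minimizer. The coercive function $|v|+\frac12(cv-10)^2+y^2$ has no critical point with $y=1$, by the same computation. We minimize it and set $\mu=10/(1-y)$.

*Example 2* (the usual descent conditions do not suffice). Let $F=0$, $A=\binom{I_2}{0}\in\mathbb R^{3\times2}$, and $b=(0,0,\sqrt2)^T$, and let all six entries be perturbed. With $D=1+\|x\|^2$, the optimal perturbation is $-(Ax-b)x^T/D$, which is Lipschitz in $x$. The resulting value is $1+1/D$.

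Let $J$ be the rotation by $\pi/2$ and iterate $x^{k+1}=x^k+D_k^{-2}(x^k+Jx^k)$ from $\|x^0\|\ge1$. The step and the gradient both have order $\|x^k\|/D_k^2$, and the decrease in value has the order of its square. Thus the sufficient decrease and subgradient inequalities of [5, Definition 6] hold. But $x^k$ spirals to infinity, with angular increments comparable to those of $\log\|x^k\|$. Hence the perturbation does not converge.

*Example 3* (no polynomial rate is possible). Append to Example 2 two zero rows with right-hand sides $1$, perturbed by $(y_7,\sqrt{3/2}\,y_8)$ and $(y_9,\sqrt{1/2}\,y_{10})$. Then

$$\min_y\Psi=1+D^{-1}+(D+x_2^2/2)^{-1}+(D-x_2^2/2)^{-1}.$$

Start SPA at $x^0=(1,1)$ with the optimal $y^0$. Here $L_k\asymp1$, and each step multiplies $x_i$ by $1+c_i/L_k$, where $c_i\asymp D^{-2}$ and $c_1-c_2\asymp x_2^2D^{-3}$. Hence $x_1^k\asymp k^{1/4}$, and the increments of $(x_1^k/x_2^k)^2$ have order $1/k$. The entry $-x_1x_2/D$ of the perturbation therefore tends to zero like $(\log k)^{-1/2}$. Bounded sequences, in contrast, converge at a polynomial rate [5, Remark 10].

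## 3. Problem formulation

**3.1. The problem model.** We minimize $F+h$ on $\mathbb R^n$ by the iteration

$$x^{k+1}=\operatorname{prox}_{\alpha_kF}\big(x^k-\alpha_k(\nabla h(x^k)+e^k)\big), \tag{3}$$

and write $t_k:=\alpha_0+\dots+\alpha_{k-1}$.

*Assumption 1.*

(i) $F$ is proper, closed, convex, semialgebraic, and bounded below.

(ii) $h$ is $C^1$, semialgebraic, and bounded below. Its gradient is locally Lipschitz. On each sublevel set of $h$, both $\nabla h$ and its local Lipschitz modulus are bounded.

(iii) $0<\underline\alpha\le\alpha_k\le\bar\alpha<\infty$, and $\|e^k\|=O(k^{-1-\eta})$ for some $\eta>0$.

(iv) There is $\delta\in(0,1)$ such that, for all large $k$, all $x$ with $\|x-x^k\|\le\delta$, and all $z$,

$$h(z)\le h(x)+\langle\nabla h(x),z-x\rangle+\frac{1-\delta}{\alpha_k}\|z-x\|^2. \tag{4}$$

*Remark 4.* Let $h$ be semialgebraic and bounded below, with an $L$-Lipschitz gradient. Then (ii) holds because $\|\nabla h\|^2\le2L(h-\inf h)$, and (iv) holds whenever $\bar\alpha<2/L$.

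**LEMMA 5.** *Under Assumption 1, $x^{k+1}-x^k\to0$ and $x^k=O(\sqrt k)$. Moreover, $h$ can be replaced by a function with a bounded, globally Lipschitz gradient, without affecting (3) or Assumption 1.*

*Proof.* Convexity of $F$ and (4) give, for large $k$,

$$(F+h)(x^{k+1})\le(F+h)(x^k)-\frac{\delta}{2\alpha_k}\|x^{k+1}-x^k\|^2+\frac{\alpha_k}{2\delta}\|e^k\|^2 .$$

Thus the steps are square summable, which gives the first two claims, and $h(x^k)\le s_0-1$ for some $s_0$.

Let $\chi$ be the $C^1$ function with $\chi(s)=s$ for $s\le s_0$ and $\chi'(s)=\max\{0,1+s_0-s\}$ for $s\ge s_0$. The gradient of $\chi\circ h$ is bounded and Lipschitz, and it equals $\nabla h$ at the iterates. Inequality (4) persists because $\chi$ is concave and $0\le\chi'\le1$. ∎

**3.2. SPA as an instance of the model.** For SPA we need only the following.

*Assumption 2.* $F$ satisfies Assumption 1(i), $L_k\ge2\|A(y^k)\|^2/\sigma_w^2$, and $0<\inf L_k\le\sup L_k<\infty$.

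For the choice of $L_k$ in [5], the upper bound is automatic, and the lower bound follows from Assumption 2(i) of that paper. The lower bound can also be enforced by taking the maximum of $L_k$ and a positive constant.

By rescaling the data and $y$, we assume from now on that $\sigma_w=\sigma_e=1$. Put $B(x):=(A_1x,\dots,A_px)$ and

$$h(x):=\min_y\{\|A(y)x-b\|^2+\|y\|^2\}.$$

**LEMMA 6.** *Under Assumption 2, the SPA iterates with $k\ge1$ satisfy (3) and Assumption 1, with $\alpha_k=1/L_k$ and $e^k=0$. Moreover, $(y^k,r^k)=\Theta(x^k)$ for a bounded Lipschitz semialgebraic map $\Theta$.*

*Proof.* Let $Y(x)$ be the minimizer defining $h$, and let $R(x):=A(Y(x))x-b$. Both maps are smooth and rational, and

$$Y+B(x)^TR=0,\qquad h=\|R\|^2+\|Y\|^2,\qquad\nabla h=2A(Y)^TR. \tag{5}$$

Since $y^k=Y(x^k)$, we obtain (3). Differentiating in a direction $d$, with $B=B(x)$, gives

$$(I+B^TB)\dot Y=-B(d)^TR-B^TA(Y)d,\qquad\dot R=A(Y)d+B\dot Y .$$

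For $S=(I+B^TB)^{-1}$, the matrices $S$, $BS$, and $BSB^T$ have norm at most one. Hence $Y$, $R$, and their derivatives are bounded on sublevel sets of $h$, however large $x$ is. This proves Assumption 1(ii).

Freezing $y=Y(x)$ shows that

$$h(z)\le h(x)+\langle\nabla h(x),z-x\rangle+\|A(Y(x))\|^2\|z-x\|^2 .$$

At $x=x^k$ the last coefficient is at most $1/(2\alpha_k)$. So $(F+h)(x^k)$ is nonincreasing, and $h(x^k)\le s_0-1$ for some $s_0$. For small $\delta$, the $\delta$-balls about the iterates lie in $\{h\le s_0\}$. On them the coefficient is at most $1/(2\alpha_k)+O(\delta)$, which gives (4). Finally, take $\Theta=\chi'(h)\,(Y,R)$, with $\chi$ as in Lemma 5. ∎

## 4. The analysis framework and convergence results

**4.1. Methodology: Moving frames in a Hardy field.** A *Hardy field* is a field of germs at $+\infty$ of real functions that is closed under differentiation. Its elements are eventually monotone and are ordered by eventual comparison. Every Hardy field lies in a maximal one. A maximal Hardy field $M$ contains $\mathbb R(t)$, is real closed, and is closed under primitives, exponentials, and logarithms of positive elements; see [1, 3].

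We write $f\prec g$ for $f=o(g)$ and $f\preceq g$ for $f=O(g)$. Let $\mathcal I$ be the set of germs in $M$ that are integrable at infinity. Bounded elements of $M$ have derivatives in $\mathcal I$. For positive $\varepsilon\in\mathcal I$ and $w\in M\setminus\mathcal I$,

$$\varepsilon\prec w,\qquad\varepsilon\prec\varepsilon\Big(\int_t^\infty\varepsilon\Big)^{-1/2}\in\mathcal I,\qquad w\succ\frac{w}{\int w}\notin\mathcal I. \tag{6}$$

The following theorem, proved in the appendix, supplies our centers and radii.

**THEOREM 7** (envelopes). *Let $H$ be a countable Hardy field, let $t_k\uparrow\infty$, and let $a_k=O(t_k)$ be real numbers. Some Hardy field extension of $H$ contains a germ $\varphi$ for which $\limsup_k\,(a_k-\varphi(t_k))$ is finite.*

Call a map *tame* if it has the form $\Phi(t,u)=\Phi_0(\pi(t),u)$, with $\Phi_0$ semialgebraic and $\pi\in M^N$. Tame families of sets are defined similarly. We use the standard selection, monotonicity, and cell decomposition theorems [13]. Since $M$ is real closed, semialgebraic functions of $\pi$ belong to $M$, and semialgebraic conditions on $\pi(t)$ are eventually true or eventually false. In particular, a nonempty tame family has a section with coordinates in $M$.

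A tame map is called $C^1$, or locally Lipschitz, if $\Phi_0$ has that property on an open domain. We denote by $\operatorname{lip}\Phi(t,u)$ the upper limit of $\|\Phi_0(q,v)-\Phi_0(q,v')\|/\|v-v'\|$ as $q\to\pi(t)$ and $v,v'\to u$. Gradients are taken in $u$, and time derivatives are right derivatives. All assertions involving $t$ are meant for large $t$.

**LEMMA 8.** *Let $\Phi$ be tame and locally Lipschitz, and let $R>0$. There is a positive $\varepsilon\in\mathcal I$ such that*

$$\|\partial_t\Phi\|\le\varepsilon(t)(1+\operatorname{lip}\Phi)\quad\text{wherever }\|u\|\le R\text{ and }\|\Phi\|\le R .$$

*Proof.* Locally Lipschitz semialgebraic maps have directional derivatives. Hence $Q:=\|\partial_t\Phi\|/(1+\operatorname{lip}\Phi)$ is defined and tame. Let $q\in M$ be the supremum of $\min\{Q,1\}$ over the admissible $u$, with $q=0$ if there are none.

If $q\ne0$, select an admissible $u\in M^n$ with $Q(t,u(t))\ge q/2$. The chain rule gives

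$$q/2\le\Big\|\frac d{dt}\Phi(t,u(t))\Big\|+\|u'\| .$$

Both terms are integrable, being norms of derivatives of bounded germs. Hence $q\in\mathcal I$. In particular $q<1$, so $Q\le q$. Take $\varepsilon=q+t^{-2}$. ∎

The next result takes the place of the Kurdyka–Łojasiewicz inequality.

**PROPOSITION 9** (descent in a moving landscape). *Let $E(t,u)$ be real valued, tame, and $C^1$, with $u$ ranging over $\mathbb R^n$. Let $u(\cdot)$ be a bounded, right-continuous, piecewise $C^1$ curve such that $E(t,u(t))$ has only downward jumps. Put $g(t):=\|\nabla E(t,u(t))\|$. Suppose that, for some real $c>0$ and positive $\varepsilon_0\in\mathcal I$,*

$$\langle\nabla E(t,u(t)),u'(t)\rangle\le-g\,(cg-\varepsilon_0). \tag{7}$$

*Then $\int^\infty g<\infty$.*

*Proof.* Let $K$ be a closed ball containing the curve, and write $e(t):=E(t,u(t))$. Define

$$s(t,\xi):=\min\{\|\nabla E(t,u)\|:u\in K,\ E(t,u)=\xi\},\qquad\min\emptyset:=\infty .$$

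*Step 1. Descent away from finitely many levels.* Choose a tame minimizer $\theta(t,\xi)$. By cell decomposition, finitely many germs of $M$ divide $E(t,K)$ into open bands on which $\theta$ is $C^1$ and each $\partial_\xi\theta_i$ has constant sign. We may take the parameter cell to be open, since a $C^1$ cell is a graph over an open cell.

On each band, choose signs so that $\psi:=\sum_i\pm\theta_i$ satisfies $\partial_\xi\psi=\|\partial_\xi\theta\|_1$. Differentiating $E(t,\theta)=\xi$ gives $s\,\partial_\xi\psi\ge1$. Since $\psi$ is bounded, there is a constant $C>0$ with

$$\int_{\mathbb R}\frac{d\xi}{s(t,\xi)}\le C. \tag{8}$$

Within a band, $\Phi:=\psi(t,E(t,u))$ is bounded and satisfies $\|\nabla\Phi\|\ge1$ on $K$. Lemma 8 gives $|\partial_t\Phi|\le\varepsilon_1\|\nabla\Phi\|$, with one $\varepsilon_1\in\mathcal I$ for all bands. Set $\kappa_0:=2(\varepsilon_0+\varepsilon_1)/c$. By (7),

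$$\frac d{dt}\Phi(t,u(t))\le-\|\nabla\Phi\|(cg-\varepsilon_0-\varepsilon_1)\le-\frac c2g\quad\text{if }g\ge\kappa_0. \tag{9}$$

By (8), the set $\{\xi:s\le\kappa_0\}$ has measure at most $C\kappa_0$. Let $V\subset M$ consist of the endpoints of its components and the endpoints of the bands. Then $g\ge\kappa_0$ whenever $e(t)$ is farther than $C\kappa_0$ from $V$.

*Step 2. One-way levels.* For $v\in V$, the functions $\xi\mapsto\xi/s(t,v\pm\xi)$ on $(0,\infty)$ are piecewise monotone, with finitely many breakpoints in $M$. Hence they are all monotone on some interval $[\kappa_1,\kappa_2]$ with $0<\kappa_1\in\mathcal I$ and $0<\kappa_2\notin\mathcal I$. By (6), choose positive $\kappa_3\in\mathcal I$ and $\kappa_4\notin\mathcal I$ with $\kappa_1\prec\kappa_3$ and $\kappa_4\prec\kappa_2$.

Apply (8) on $[\kappa_1,\kappa_3]$ to the nonincreasing functions and on $[\kappa_4,\kappa_2]$ to the nondecreasing ones. For $\kappa_3\le\xi\le\kappa_4$ this gives

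$$\frac{\xi}{s(t,v\pm\xi)}\le\omega:=\frac C{\log(\kappa_3/\kappa_1)}+\frac C{\log(\kappa_2/\kappa_4)}\prec1 .$$

Put $\kappa:=C\kappa_0+\kappa_3+|\omega'|\in\mathcal I$. Then $s(t,v\pm\kappa)\ge\kappa/\omega$. The germ $\kappa/\omega$ is not integrable, because it is at least $|\omega'|/\omega$ and $\omega\to0$.

Apply Lemma 8 to $G_v:=(E-v)/\kappa$. There is $\varepsilon_2\in\mathcal I$ such that, along the curve,

$$G_v'\le\varepsilon_2-\frac g\kappa(cg-\varepsilon_0-\varepsilon_2)\quad\text{if }|G_v|\le1. \tag{10}$$

When $|G_v|=1$, we have $g\ge\kappa/\omega\succ\kappa+\varepsilon_0+\varepsilon_2$, so $G_v'<0$. Jumps are also downward. Therefore each inequality $e\le v\pm\kappa$ is eventually true or eventually false.

*Step 3. Conclusion.* There are two cases. In the first, $e$ eventually stays in one band, at distance at least $\kappa$ from $V$. Then (9) applies. As $\Phi$ is bounded and jumps only downward, $g$ is integrable.

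In the second, $|G_v|\le1$ eventually for some $v\in V$. Put $\bar\kappa:=\kappa+\varepsilon_0+\varepsilon_2$. From (10) and $cg^2/\bar\kappa\ge2g-\bar\kappa/c$ we get

$$\Big(\frac\kappa{\bar\kappa}G_v\Big)'\le\Big|\Big(\frac\kappa{\bar\kappa}\Big)'\Big|+\varepsilon_2+\frac{\bar\kappa}c-g .$$

The first three terms on the right are integrable. The function on the left is bounded and jumps only downward, so $g$ is again integrable. ∎

**4.2. Convergence of the proximal gradient method.** We first view (3) in a frame with center $\gamma$ and radius $\rho$.

**PROPOSITION 10.** *Suppose that Assumption 1 holds. Let $\gamma\in M^n$ and $0<\rho\in M$ satisfy $\|\gamma\|\preceq\sqrt t$ and $1\preceq\rho\preceq\sqrt t$. If the sequence $u^k:=(x^k-\gamma(t_k))/\rho(t_k)$ is bounded, then it has finite length.*

*Proof.* By Lemma 5, we may assume that $\nabla h$ is bounded and $L$-Lipschitz. Below, $k$ is large and $C$ denotes constants independent of $k$. We use a germ $\varepsilon\in\mathcal I$ with $\varepsilon\ge t^{-3/2}+t^{-1-\eta}$, which we enlarge finitely many times. Since $\varepsilon$ decreases and $t^2\varepsilon$ increases, it is comparable to $\varepsilon_k:=\varepsilon(t_k)$ on $[t_k,t_{k+1}]$. In particular, $\sum\varepsilon_k<\infty$.

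*Step 1. The iteration in the frame.* Put $X(t,u):=\gamma+\rho u$ and

$$h_t(x):=h(x)+\langle\gamma',x-\gamma\rangle+\frac{\rho'}{2\rho}\|x-\gamma\|^2,\qquad f_t:=F+h_t .$$

Then $\nabla h_t(X)=\nabla h(X)+\partial_tX$. By l'Hôpital's rule in $M$, the first derivatives of $\gamma$ and $\rho$ are $O(t^{-1/2})$, and the second derivatives are $O(t^{-3/2})$.

Fix $k$ and write $t=t_{k+1}$, $\alpha=\alpha_k$, and $x=X(t,u^k)$. Then (3) reads

$$x^{k+1}=\operatorname{prox}_{\alpha F}\big(x-\alpha(\nabla h_t(x)+\tilde e)\big), \tag{11}$$

where

$$\tilde e=e^k+\big[\nabla h(x^k)-\nabla h(x)\big]+\big[(x-x^k)/\alpha-\partial_tX(t,u^k)\big].$$

The second bracket is $O(t^{-3/2})$. To bound the first, apply Lemma 8 to the bounded map $\nabla h\circ X$, whose modulus is at most $L\rho$. We obtain $\|\tilde e\|\le C\rho(t)\varepsilon_k$. Also, $x-x^k\to0$ and $\rho'/\rho\to0$. Thus $\nabla h_t$ is $(L+1)$-Lipschitz, and $h_t$ satisfies (4) at $x$ with $\delta/2$ in place of $\delta$.

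*Step 2. A smooth merit function.* For $0<\beta<1/(2L+2)$, let

$$E(t,u):=\rho^{-2}\min_z\Big\{f_t(z)+\frac1{2\beta}\|z-X(t,u)\|^2\Big\}.$$

By strong convexity, the minimizer $z$ is unique, $2$-Lipschitz in $X$, and locally Lipschitz in $(\gamma,\gamma',\rho,\rho')$ on $\{|\rho'|<\rho\}$. So $E$ is tame and $C^1$. Its gradient $\nabla E=(X-z)/(\beta\rho)$ is locally Lipschitz, with modulus in $u$ at most $\Lambda:=3/\beta$. Put $g^k:=\nabla E(t_{k+1},u^k)$.

In the notation of (11), let $z$ be the minimizer for $X=x$, and let $d=x^{k+1}-x$ and $w=x-z$. Add the subgradient inequality for $F$ at $x^{k+1}$, inequality (4) for $h_t$, and the bound $h_t(x)\le h_t(z)+\langle\nabla h_t(x),w\rangle+\frac{L+1}2\|w\|^2$. This gives

$$f_t(x^{k+1})-f_t(z)\le-\Big\langle\frac d\alpha+\tilde e,\,d+w\Big\rangle+\frac{1-\delta/2}\alpha\|d\|^2+\frac{L+1}2\|w\|^2\le C_0(\|w\|^2+\|\tilde e\|^2).$$

The last step is Young's inequality, and $C_0$ does not depend on $\beta$. Fix $\beta$ with $1/(2\beta)\ge C_0+1$. Since $\rho^2E(t,u^{k+1})\le f_t(x^{k+1})$,

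$$E(t_{k+1},u^{k+1})\le E(t_{k+1},u^k)-\beta^2\|g^k\|^2+C\varepsilon_k^2. \tag{12}$$

Next, $z=\operatorname{prox}_{\alpha F}(z+\alpha w/\beta-\alpha\nabla h_t(z))$. Comparing this with (11) by nonexpansiveness yields

$$\|u^{k+1}-u^k\|\le C(\|g^k\|+\varepsilon_k). \tag{13}$$

Now let $t$ range over $[t_k,t_{k+1}]$. By (3), $\partial f_t(x^{k+1})$ contains a uniformly bounded vector $\zeta$. The minimizer for $X=x^{k+1}+\beta\zeta$ is $x^{k+1}$, and $X(t,u^k)-x^{k+1}\to0$. Hence $\nabla E(t,u^k)$ is uniformly bounded. Lemma 8, applied to $\nabla E$, gives

$$\|\nabla E(t,u^k)-g^k\|\le C\varepsilon_k\qquad(t_k\le t\le t_{k+1}). \tag{14}$$

*Step 3. Interpolation.* Fix a large constant $N$ and a small constant $\nu>0$. We define a bounded curve $u(t)$ separately on each interval $[t_k,t_{k+1})$.

If $\|g^k\|<N\varepsilon_k$, interpolate linearly from $u^k$ to $u^{k+1}$. By (13) and (14), both $u'$ and $\nabla E(t,u(t))$ are $O(\varepsilon_k)$. So (7) holds for any fixed $c$, with $\varepsilon_0$ a suitable multiple of $\varepsilon$.

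If $\|g^k\|\ge N\varepsilon_k$, set $u(t):=u^k-\nu(t-t_k)g^k$. Then

$$\|\nabla E(t,u(t))-g^k\|\le(C/N+\Lambda\nu\bar\alpha)\|g^k\|\le\tfrac12\|g^k\|, \tag{15}$$

so (7) holds with $c=2\nu/9$. The left limit of $E(t,u(t))$ at $t_{k+1}$ is at least $E(t_{k+1},u^k)-2\nu\bar\alpha\|g^k\|^2$. By (12), the jump to $u^{k+1}$ is downward once $2\nu\bar\alpha+C/N^2\le\beta^2$.

Proposition 9 and (15) show that $\|g^k\|$ is summable over steps of the second kind. It is summable over steps of the first kind by definition. Now apply (13). ∎

**THEOREM 11** (asymptotics without boundedness). *Suppose that Assumption 1 holds. There are a maximal Hardy field $M$ and $\gamma\in M^n$ such that $x^k-\gamma(t_k)$ has finite length and tends to zero. For every Lipschitz semialgebraic $\Theta:\mathbb R^n\to\mathbb R$, the sequence $\Theta(x^k)$ either has finite length or tends to $+\infty$ or to $-\infty$.*

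*Proof. Step 1. The center.* Apply Theorem 7 to the first coordinate of $x^k$, with $H=\mathbb Q(t)$. We get a germ $\gamma_1$ such that $x_1^k-\gamma_1(t_k)$ is bounded along a subsequence. Adjoin $\gamma_1$ to $H$, treat the second coordinate along that subsequence, and continue. This produces a countable Hardy field $H$ and $\gamma\in H^n$ such that

$$d_k:=1+\|x^k-\gamma(t_k)\|$$

has a bounded subsequence. Since $x^k=O(\sqrt{t_k})$ and $\|\gamma\|^2/t$ has a limit in $[0,\infty]$, we have $\|\gamma\|\preceq\sqrt t$.

*Step 2. The radius.* Apply Theorem 7 to the whole sequence $\log d_k$. Take a maximal $M$ containing $H$ and $\varphi$, and put $\rho=e^\varphi$. Then

$$0<\limsup_k d_k/\rho(t_k)<\infty, \tag{16}$$

which implies $1\preceq\rho\preceq\sqrt t$. By Proposition 10, $(x^k-\gamma(t_k))/\rho(t_k)$ converges. If $\rho\to\infty$, the bounded subsequence of $d_k$ forces the limit to be zero, contrary to (16). So $\rho$ and $d_k$ are bounded. Proposition 10 with $\rho=1$ now shows that $u^k:=x^k-\gamma(t_k)$ has finite length. We add its limit to $\gamma$.

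*Step 3. Lipschitz functions.* Apply Lemma 8 to $\Phi(t,u):=\Theta(\gamma+u)-\Theta(\gamma)$. It gives

$$|\Phi(t_{k+1},u^{k+1})-\Phi(t_k,u^k)|\le C\|u^{k+1}-u^k\|+C\int_{t_k}^{t_{k+1}}\varepsilon .$$

Thus $\Theta(x^k)-\Theta(\gamma(t_k))$ has finite length. The germ $\Theta\circ\gamma$ belongs to $M$, so it is eventually monotone. ∎

**4.3. Convergence of SPA.** We can now answer the question posed in section 1.

**THEOREM 12** (convergence of the matrix estimate). *Suppose that Assumption 2 holds, and let SPA start from any point. Then $\{y^k\}$ and $\{r^k\}$ have finite length and converge to limits $y^*$ and $r^*$. Every linear function of $x^k$ has a limit in $[-\infty,+\infty]$. Moreover, exactly one of the following holds:*

*(i) $\{x^k\}$ has finite length and converges to some $x^*$, and $(x^*,y^*)$ is a critical point of $\Psi$.*

*(ii) $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$, where $A(y^*)d=0$ and $F(x+sd)\le F(x)$ for all $x$ and all $s\ge0$.*

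*Proof.* The first assertions follow from Lemma 6 and Theorem 11. If $\gamma$ is bounded, then $\{x^k\}$ has finite length. Criticality follows by passing to the limit in

$$L_k(x^k-x^{k+1})-2A(y^k)^Tr^k\in\partial F(x^{k+1}),\qquad y^k+B(x^k)^Tr^k=0. \tag{17}$$

Otherwise $\|\gamma\|\to\infty$, and $\gamma/\|\gamma\|\in M^n$ has a limit $d$. Dividing $A(y^k)x^k=b+r^k$ by $\|x^k\|$ gives $A(y^*)d=0$. Finally, $F(x^k)$ is bounded above for $k\ge1$. So $d$ is a recession direction of a nonempty sublevel set of $F$, and hence of $F$. ∎

Let $\mathbf 1$ be the constant image, and let $\Pi$ be the orthogonal projector onto $\ker B(\mathbf 1)^T$.

**COROLLARY 13** (TV deblurring). *Suppose that Assumption 2 holds and that $F$ is a positive multiple of the isotropic or anisotropic total variation. Write $x^k=\mu_k\mathbf 1+v^k$ with $v^k\perp\mathbf 1$. Then $\{v^k\}$ has finite length. In case (ii) of Theorem 12, $\mu_k$ tends to $+\infty$ or to $-\infty$, and the limit $(v^*,y^*)$ is a critical point of*

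$$\min_{v,y}\big\{F(v)+\|\Pi(A(y)v-b)\|^2+\|y\|^2:\ A(y)\mathbf 1=0\big\}. \tag{18}$$

*Proof.* Since $F$ is a norm on $\mathbf 1^\perp$, the sequence $\{v^k\}$ is bounded. By Theorem 11 it has finite length. In case (ii) we have $A(y^*)\mathbf 1=0$, so

$$r^k=A(y^k)v^k-b+\mu_kB(\mathbf 1)(y^k-y^*),\qquad y^k+B(v^k)^Tr^k=-\mu_kB(\mathbf 1)^Tr^k .$$

The second identity gives $B(\mathbf 1)^Tr^*=0$ and $y^*+B(v^*)^Tr^*\in\operatorname{range}B(\mathbf 1)^T$. The first then gives $r^*=\Pi(A(y^*)v^*-b)$. Since $\partial F(x^k)=\partial F(v^k)$, (17) gives $-2A(y^*)^Tr^*\in\partial F(v^*)$. These are the first-order conditions for (18). ∎

## Appendix A. Envelopes in Hardy fields

Apart from $M$, $\mathcal I$, and the symbols in Theorem 7, the notation here is independent of the preceding sections.

**A.1. Cuts.** A *cut* is a partition of $M$ into two nonempty sides, one lying below the other. A closed interval *straddles* the cut if it meets both sides. Finite intersections of straddling intervals are straddling.

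A cut is a *ball cut* if one side is $\{z:\sigma(z-b)>\Delta\}$, where $b\in M$, $\sigma=\pm1$, and $\Delta$ is a convex additive subgroup of $M$. In that case $\Delta$ is the group of translations that preserve the cut.

We use the following results of Aschenbrenner, van den Dries, and van der Hoeven, in the terminology of [1].

- A maximal Hardy field $M$ is $\omega$-free, newtonian, and Liouville closed [3]. Hence it has no proper immediate differentially algebraic asymptotic extension [1, Theorem 14.0.2].
- Let $\hat z\notin M$ lie in an $H$-field extension of $M$, and suppose that the valuations of $\hat z-b$, $b\in M$, have no maximum. By the first item and [1, Lemma 11.4.8], the set $Z(M,\hat z)$ is empty. This means that for each nonzero differential polynomial $P$ over $M$ there are $b\in M$ and $\mathfrak v\succ\hat z-b$ in $M$ such that $P(b+\mu Y)$ has Newton degree zero whenever $0\ne\mu\prec\mathfrak v$.

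**LEMMA 14.** *Let $\mathcal C$ be a cut that is not a ball cut, and let $P\ne0$ be a differential polynomial over $M$ of order at most $r$. There are a straddling interval $[b-\mu,b+\mu]$ and $\ell\in M$ with $\ell\to+\infty$ such that $P(b)\ne0$ and*

$$P(b+\mu s)=P(b)\big(1+Q(s,Ds,\dots,D^rs)\big),\qquad D:=\frac1{\ell'}\frac d{dt},$$

*where $Q$ is a polynomial whose coefficients lie in $M$ and tend to zero.*

*Proof.* Fix $b\in M$. The set of $d\ge0$ for which $[b-d,b+d]$ does not straddle $\mathcal C$ is not closed under doubling, since otherwise $\mathcal C$ would be a ball cut. Choose $d_b$ in this set with $2d_b$ outside it. If $c$ is the real number at which $b+cd_b$ changes sides, then $d_{b+cd_b}\prec d_b$.

Let $\hat z$ realize $\mathcal C$ in an elementary extension. Then $d_b\le|\hat z-b|\le2d_b$ for all $b$, so the second item above applies, and we may take $\mu=2d_b$. Newton degree zero is exactly the displayed property, for a suitable positive nonintegrable $\ell'$. ∎

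**A.2. Proof of Theorem 7.** Choose a maximal $M\supseteq H$. We may assume that no element of $M$ has the required property. We shall build a function that stays above the sequence and touches it infinitely often.

*Step 1. A tower of cuts.* Each $z\in M$ is either *high*, meaning $a_k-z(t_k)\to-\infty$, or *low*, meaning $\limsup(a_k-z(t_k))=+\infty$. This defines a cut $\mathcal C_0$ invariant under real translations.

Suppose that $\mathcal C_i$ is a ball cut with data $(b_i,\sigma_i,\Delta_i)$ and $\Delta_i\ne0$. Define $\mathcal C_{i+1}$ by calling $z$ high or low according as $b_i+\sigma_ie^{\int z}$ is high or low for $\mathcal C_i$. The side depends only on whether $e^{\int z}\in\Delta_i$, so the constant of integration is irrelevant. The translations preserving $\mathcal C_{i+1}$ form the group

$$\{d:e^{\int d}\Delta_i=\Delta_i\}\supseteq\mathcal I. \tag{19}$$

We stop at the first cut that is not a ball cut, if there is one.

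To a function $z_0$ we attach functions $z_i,f_i$, as far as they exist, by

$$z_i=b_i+\sigma_if_i,\qquad f_i>0,\qquad f_i'=z_{i+1}f_i. \tag{20}$$

Given initial values, $z_m$ determines $z_{m-1},\dots,z_0$ by integration. Each of them depends monotonically on $z_m$, and moving $z_m$ toward its low side lowers $z_0$. If $z_m\in M$, then all these germs lie in $M$, and they are all high or all low.

*Step 2. Infinite towers.* Suppose that the tower is infinite. We claim that

$$\mathcal I\subsetneq\Delta_{i+1}\subseteq\Delta_i\qquad(i\ge1).$$

Note that $de^{-\int d}\in\mathcal I$ for every $d>0$. If $\Delta_i=\mathcal I$, this fact and (19) give $\Delta_{i+1}=\mathcal I$. Then $e^{\int b_{i+1}}$ is a $\preceq$-largest integrable germ or a $\preceq$-smallest nonintegrable germ, contrary to (6). So $\Delta_i$ contains a positive $w\notin\mathcal I$. For $0<d\in\Delta_{i+1}$ we now have $d\prec we^{\int d}\in\Delta_i$, which proves the claim.

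We shall need the following consequence.

**(N)** For every interval $J$ straddling $\mathcal C_i$, there is an interval $J'$ straddling $\mathcal C_{i+1}$ such that $z_{i+1}\in J'$ implies $z_i\in J$, for all constants of integration.

To see this, let $0<l\in\Delta_i$ and $g>\Delta_i$, and take a positive $d\in\Delta_{i+1}\setminus\mathcal I$. The interval $[l'/l+d,\ g'/g-d]$ straddles $\mathcal C_{i+1}$. If it contains $z_{i+1}$, then $l\prec f_i\prec g$.

Call the tower *stationary* if $\Delta_{i_0+1}=\Delta_{i_0}=:\Delta$ for some $i_0\ge1$, and take the least such $i_0$. Fix a positive $w\in\Delta\setminus\mathcal I$. We have $we^{\int d}\in\Delta$ for $d\in\Delta$, while $we^{\int d}\succ d$ for $d>\Delta$. Hence all cuts after $\mathcal C_{i_0}$ can be given the data $(w'/w,+1,\Delta)$. With this choice, (20) becomes

$$f_i'/f_i=w'/w+f_{i+1}\qquad(i\ge i_0). \tag{21}$$

If $l\in M$ and $l\ge w$, then $(w/l)'$ is integrable and therefore $\prec w$. This says that

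$$l'/l-w'/w\prec l. \tag{22}$$

*Step 3. Requirements.* Let $H_1\subset M$ be a countable Hardy field containing $H$ and all $b_i$. For an infinite tower, let it also contain an element of each nonempty set $\Delta_i\setminus\mathcal I$ and $\Delta_i\setminus\Delta_{i+1}$, $i\ge1$. We define increasingly strong requirements $R_j$ and levels $m_j$. They will ensure that any $z_0$ satisfying each $R_j$ eventually lies in a Hardy field extension of $H_1$.

Suppose first that the tower ends at $\mathcal C_m$, and put $m_j=m$. Enumerate the nonzero differential polynomials over $H_1$ so that the $j$th has order at most $j$, and let $P_j$ be the product of the first $j$. Requirement $R_j$ says that $z_m$ is $C^j$ and $P_j(z_m)\ne0$. If each $R_j$ holds eventually, then $z_m$ generates a Hardy field over $H_1$. Any maximal extension of that field contains $z_0$.

For an infinite tower, enumerate the inequalities

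$$f_i>d\quad(0<d\in H_1\cap\Delta_i),\qquad f_i<d\quad(0<d\in H_1\setminus\Delta_i),\qquad i\ge1, \tag{23}$$

together with $f_{i+1}\le f_i/2$ for $i\ge i_0$ in the stationary case. Choose strictly increasing $m_j$ exceeding all indices in the first $j$ inequalities, and exceeding $i_0$ if it is defined. Requirement $R_j$ says that $f_0,\dots,f_{m_j}$ are positive and continuous and that these $j$ inequalities hold.

Suppose that each $R_j$ holds eventually. Then $f_{i+1}=o(f_i)$ for $i\ge1$. If $\Delta_{i+1}\ne\Delta_i$, this follows from (23). Otherwise it follows from

$$(\log(f_i/f_{i+1}))'=f_{i+1}-f_{i+2}\ge f_{i+1}/2,$$

since $f_{i+1}$ is not integrable by (23).

Consider a monomial $c\prod f_i^{n_i}$ with $0\ne c\in H_1$ and integer exponents, and let $n_i$ be its first nonzero exponent. Its logarithmic derivative is $d\pm n_if_{i+1}(1+o(1))$ for some $d\in H_1$. By (23), one of these two terms dominates the other, and the dominant one is not integrable. So the absolute value of the monomial tends to $0$ or $\infty$. It follows that every nonzero polynomial in the $f_i$ over $H_1$ has a dominant term and is eventually nonzero. By (20), these polynomials form a differential ring. Its fraction field is a Hardy field containing $z_0$.

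*Step 4. Modifications that preserve a requirement.* Fix $j$ and put $m=m_j$. We shall choose an interval $J_j$ straddling $\mathcal C_m$ and a germ $\ell\to+\infty$ in $M$.

Let $g,\tilde g\in J_j$, let $z_0$ be a function with $z_m=g$ eventually, and let $T$ be large. A *control* is a piecewise continuous function $c$ on $[T,\infty)$ lying between $g$ and $\tilde g$. Its *response* is obtained by keeping $z_0$ up to $T$ and then integrating (20) with $z_m=c$. For a stationary tower we use instead the truncated rule

$$f_m=\min\{\hat c,\ f_{m-1}/2\},\qquad\hat c:=c-w'/w. \tag{24}$$

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We claim that $J_j$ and $\ell$ can be chosen so that, for all such $g,\tilde g,z_0$ and all large $T$, the following hold.

(a) The control $g$ leaves $z_0$ unchanged. The response at time $t$ depends only on the control up to $t$, continuously, and monotonically as in Step 1.

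(b) If $c$ is eventually $g$ or eventually $\tilde g$, then $z_m=c$ eventually.

(c) Requirement $R_j$ holds on $[T,\infty)$ for every control of the form

$$c=g+\lambda\big[\chi(\ell-s_1)-\chi(\ell-s_2)\big](\tilde g-g),\qquad0\le\lambda\le1,\quad\ell(T)\le s_1\le s_2\le\infty. \tag{25}$$

Properties (a) and (b) are immediate unless the tower is stationary.

For a *finite tower*, take $J_j=[b-\mu,b+\mu]$ and $\ell$ from Lemma 14, applied to $P_j$. If $s\in M$ is bounded, then so is $Ds$, because $s'\in\mathcal I$ and $\ell'\notin\mathcal I$. Hence the functions $D^i((c-b)/\mu)$, $i\le j$, are bounded uniformly over the controls (25). Lemma 14 gives (c).

For an *infinite tower*, take $\ell=t$. By (N), choose $J_j$ so that $z_m\in J_j$ implies $f_m>0$ and those inequalities (23) that occur in $R_j$. Fix a time after which $z_m=g$ and $g-\tilde g$ has constant sign. Integrate (20) from that time, once with $z_m=g$ and once with $z_m=\tilde g$. Both solutions satisfy these inequalities on $[T,\infty)$ for large $T$. By monotonicity, so does every solution with $z_m$ between $g$ and $\tilde g$. This settles the nonstationary case.

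For a *stationary tower*, require in addition that $z-w'/w\ge w$ for all $z\in J_j$. By (21) and (22), the given function satisfies $f_{i+1}\prec f_i$ for $i_0\le i<m$. So the truncation is inactive for $c=g$. Under (24), $q:=f_{m-1}$ solves the scalar equation

$$q'/q=w'/w+\min\{\hat c,q/2\}.$$

The comparison principle and continuous dependence give (a).

Put $l:=\min\{g,\tilde g\}-w'/w$. By (22), $q/l$ increases whenever $q\ge2l$, and this inequality holds at $T$. Therefore $z_m$ stays between $g$ and $\tilde g$, and the preceding argument for (23) applies. The inequality $f_m\le f_{m-1}/2$ holds by (24). The remaining inequalities $f_{i+1}\le f_i/2$ persist by downward induction, since $(\log(f_i/f_{i+1}))'=f_{i+1}-f_{i+2}$. This proves (c).

For (b), note that $(w/q)'=-w/2$ while $q<2\hat c$. This cannot last forever, since $w\notin\mathcal I$. Once $q\ge2\hat c$ at a sufficiently late time, (22) shows that this inequality persists.

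*Step 5. The construction.* At the start of stage $j$ we have a function $z_0$ and times $T_1<\dots<T_j$ such that:

- $z_{m_j}$ is eventually a high germ $g_j\in J_j$;
- $z_0(t_k)\ge a_k$ whenever $t_k\ge T_1$;
- $R_i$ holds on $[T_i,\infty)$ for $i\le j$.

For $j=1$, integrate any high $g_1\in J_1$ and take $T_1$ large. Each stage consists of two modifications.

First we create a contact. Take a low $\tilde g\in J_j$, a large $T\ge T_j$, and $s_1=\ell(T)$. For $\lambda=1$ and $s_2=\infty$ the response is low, so $z_0(t_k)<a_k$ for some $t_k>T$. By (a), this remains true for some finite $s_2$, which we fix. The response for $\lambda=1$ is now high, and all responses with $0\le\lambda\le1$ lie above it. Thus $z_0(t_k)-a_k\ge1$ for all $\lambda$, outside one finite set of indices. Consequently

$$\min\Big\{1,\ \min_{t_k\ge T}\,(z_0(t_k)-a_k)\Big\}$$

is continuous in $\lambda$. It is nonnegative at $\lambda=0$ and negative at $\lambda=1$. Choose $\lambda$ at which it vanishes. The new function has the three listed properties and touches the sequence at a time beyond $T_j$.

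Next we pass to the following requirement. Choose a high $g_{j+1}\in J_{j+1}$ so close to its cut that integration down to level $m_j$ gives a germ $\tilde g\in J_j$ between $g_j$ and $\mathcal C_{m_j}$. This is possible by (N). For a finite tower, simply $\tilde g=g_{j+1}$.

Take a large $T$ beyond the contact. The response to the control $c=\tilde g$ is high, so it lies above $a_k$ for all $t_k$ beyond some $\tilde T\ge T$. Now use (25) with $\lambda=1$, $s_1=\ell(\tilde T)$, and $s_2=\infty$. Its response is unchanged up to $\tilde T$. Afterwards it lies above the response to $\tilde g$, and hence above the sequence. Eventually $z_{m_{j+1}}=g_{j+1}$. By (c) with $\lambda=0$, requirement $R_{j+1}$ holds from some time $T_{j+1}>\tilde T+1$. This completes stage $j$.

Each bounded interval is modified only finitely often. The limit function $\varphi$ satisfies every $R_j$ on $[T_j,\infty)$, so by Step 3 it lies in a Hardy field extension of $H$. It satisfies $\varphi(t_k)\ge a_k$ for all large $k$, with equality infinitely often. ∎
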